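# Maximizing concave piecewise affine functions on matrix orbits: exactness and sharp gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaubert, Qu and Sridharan proved that a concave piecewise affine function with gradients $P_0-P_i$, where $P_0,\dots,P_m$ are unitary, has the same maximum on the unitary group and on its convex hull. We show that if $P_0$ is an arbitrary matrix, with singular values $\sigma_j$, and the other $P_i$ are contractions, the worst-case gap between the two maxima is exactly $\sum_j(1-\sigma_j^2)_+$. We also classify the isotropy orbits of symmetric spaces on which the gap vanishes for all data taken in the orbit. Finally, for the problem over $SU(n)$ with unitary data, we find the worst-case error of the same relaxation and prove NP-hardness.

## 1. Introduction

**1.1. Main results.** We compare the non-convex problem

$$\max_{X\in M}\phi(X),\qquad \phi(X)=\min_{1\le i\le m}\ \langle P_0-P_i,X\rangle+c_i, \tag{1}$$

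with its relaxation

$$\max_{X\in\operatorname{conv}M}\phi(X). \tag{2}$$

Here $M$ is a compact subset of a Euclidean space $E$. Given a compact set $Q\subset E$ and a point $P_0\in E$, the *gap* $\gamma(M,Q,P_0)$ is the supremum of the value of (2) minus the value of (1), over all $m\ge1$, $P_1,\dots,P_m\in Q$ and $c_1,\dots,c_m\in\mathbb R$.

After changing the sign of all the $P_i$, the main theorem of Gaubert, Qu and Sridharan [GQS16, Theorem 2.1] says that $\gamma(U(n),U(n),P_0)=0$ when $P_0$ is unitary. We strengthen it in two ways.

First, we remove the unitarity assumptions. Let $B(n)=\operatorname{conv}U(n)$ be the set of contractions. Theorem 3.2 shows that, for every matrix $P_0$,

$$\gamma(U(n),B(n),P_0)=\sum_{j=1}^n\bigl(1-\sigma_j(P_0)^2\bigr)_+ . \tag{3}$$

An explicit rounding achieves this bound. After scaling, every concave piecewise affine function is covered by (3).

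Second, we find the orbits on which the theorem remains true. Let $O$ be an orbit of the isotropy representation of a symmetric space, such as the set of matrices with prescribed singular values, or of Hermitian matrices with prescribed eigenvalues. For $P_0\in O$, Theorem 2.2 shows that $\gamma(O,O,P_0)=0$ *if and only if no three points of the associated Weyl group orbit form an obtuse angle*, and it lists these orbits. They include Stiefel manifolds, Grassmannians, $SO(n)$ and orbits of types $E_6$ and $E_7$. On each of them, Theorem 3.1 gives the exact gap for every $P_0\in\operatorname{conv}O$.

**1.2. Motivation from optimal control.** Max-plus methods represent a value function as a minimum of basis functions, and must regularly discard the least useful ones. For basis functions $\frac12\|X-P_i\|^2+\text{const}$, the value of (1) measures the loss caused by discarding the function of index $0$. This explains our sign convention, which is equivalent to that of [GQS16] when the data range over a centrally symmetric set.

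In the gate synthesis method of Sridharan, McEneaney, Gu and James [SMGJ14], the state space is $SU(n)$. It is relaxed to $U(n)$, and then to $B(n)$. The theorem of [GQS16] shows that the second step costs nothing. That paper does not estimate the cost of the first step, and its Remark 2.2 leaves open whether the problem over $SU(n)$ has an exact convex relaxation.

In Section 4 we take data in $U(n)$, as in problem (5) of [GQS16]. We prove that the worst-case cost of the first step is

$$\Gamma_n=\min\Bigl\{4,\ 2n\sin\tfrac{\pi}{2n}\bigl(1+\sin\tfrac{\pi}{2n}\bigr)\Bigr\}, \tag{4}$$

which tends to $\pi$. We also prove that the problem over $SU(n)$ is NP-hard when $n$ is part of the input.

**1.3. Discussion of the results.** The later exactness results closest to ours restrict the number or the pattern of the linear forms involved. Ramachandran, Shu and Wang [RSW25] treat linear optimization over $SO(n)$ with one constraint, and diagonal objectives with constraints on the strictly upper triangular entries. Song and Xia [SX23] allow $n-k$ linear constraints on the real $n\times k$ Stiefel manifold. Luan and Tam [LT26] allow one constraint on the isotropy orbits of noncompact simple real Lie algebras other than $\mathfrak{sl}_2(\mathbb R)$. Here, as in [GQS16], the number $m$ is unrestricted. The convex hulls of isotropy orbits are spectrahedra, by Kobert and Scheiderer [KS20], so (2) is a semidefinite program on these orbits.

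Our proofs start from a necessary and sufficient condition for exactness, stated in terms of faces. Its sufficient half is a familiar saddle point argument. Combining it with theorems of Kostant and of Lidskii, we show that exactness on an invariant set can be decided on its diagonal section (Theorem 2.1). Such transfer principles are classical for convexity itself; see [Lew00, JG23]. The sharp gaps are then obtained by replacing $P_0$ with a point at which the relaxation is exact, chosen according to the point to be rounded.

Finite sets without obtuse angles were studied by Danzer and Grünbaum [DG62]. The domination property underlying Lemma 2.1 also appears in optimal transport; see Remark 2.1.

**1.4. Summary of notation.** Matrix spaces carry the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$, with norm $\|\cdot\|$. The singular values of $X$ are $\sigma_j(X)$, and their sum is $\|X\|_*$. We write $\mathrm i=\sqrt{-1}$ and $t_+=\max(t,0)$. All sets are nonempty. The relative interior of a convex set $C$ is $\operatorname{ri}C$, and $F_Z(C)$ is the set of maximizers of $\langle Z,\cdot\rangle$ on $C$. The linear span of $M-M$ is $\operatorname{dir}M$.

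## 2. Maximizing over invariant sets

The first two lemmas hold for arbitrary compact sets $M,Q\subset E$.

**Lemma 2.1.** *We have*

$$\gamma(M,Q,P_0)=\max_{X\in\operatorname{conv}M}\ \min_{U\in M}\ \max_{P\in Q}\ \langle P_0-P,X-U\rangle .$$

*In particular, the gap is unchanged when $Q$ is replaced by $\operatorname{conv}Q$.*

*Proof.* Every admissible $\phi$ satisfies $\phi(X)-\phi(U)\le\max_{P\in Q}\langle P_0-P,X-U\rangle$, which gives the upper bound.

Conversely, fix $X\in\operatorname{conv}M$ and take $\phi(Y)=\min_i\langle P_0-P_i,Y-X\rangle$. Then

$$\phi(X)-\max_M\phi=\min_{U\in M}\max_i\ \langle P_0-P_i,X-U\rangle .$$

It remains to let $\{P_1,\dots,P_m\}$ tend to $Q$ in the Hausdorff metric. □

**Lemma 2.2.** *Assume that $\operatorname{dir}M\subset\operatorname{dir}Q$, and let $D=P_0-\operatorname{conv}Q$. Then $\gamma(M,Q,P_0)=0$ if and only if $F_Z(\operatorname{conv}M)\subset M$ for every $Z\in\operatorname{ri}D$.*

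*Proof.* By Lemma 2.1, the gap vanishes exactly when, for each $X\in\operatorname{conv}M$, there is $U\in M$ with

$$\langle Z,U-X\rangle\ge0\qquad\text{for all }Z\in D. \tag{5}$$

Assume the condition on faces. Fix $X$ and $Z_0\in\operatorname{ri}D$. For $0<t<1$, the compact convex set $D_t=(1-t)Z_0+tD$ lies in $\operatorname{ri}D$. The minimax theorem gives $U_t\in\operatorname{conv}M$ and $Z_t\in D_t$ such that

$$\langle Z_t,Y-X\rangle\le\langle Z_t,U_t-X\rangle\le\langle Z,U_t-X\rangle\qquad(Y\in\operatorname{conv}M,\ Z\in D_t).$$

The first inequality gives $U_t\in F_{Z_t}(\operatorname{conv}M)\subset M$. Taking $Y=X$ shows that $\langle Z,U_t-X\rangle\ge0$ on $D_t$. Any cluster point of $U_t$ as $t\to1$ satisfies (5).

Conversely, let $Z\in\operatorname{ri}D$ and $X\in F_Z(\operatorname{conv}M)$, and let $U\in M$ satisfy (5). Since $U-X\in\operatorname{dir}D$, we have $Z-\varepsilon(U-X)\in D$ for small $\varepsilon>0$. Hence $\varepsilon\|U-X\|^2\le\langle Z,U-X\rangle\le0$, and $X=U\in M$. □

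From now on, $K$ is a compact group of linear isometries of $E$, and $\mathfrak a\subset E$ is a subspace with orthogonal projection $\operatorname{pr}$. The group $W$ is the Weyl group of a reduced crystallographic root system in $\mathfrak a$, which need not span $\mathfrak a$. We assume:

- **(H1)** the intersection of each $K$-orbit with $\mathfrak a$ is a $W$-orbit;
- **(H2)** $\operatorname{pr}(Kx)\subset\operatorname{conv}(Wx)$ for all $x\in\mathfrak a$.

These assumptions hold for isotropy representations. There, $\mathfrak g=\mathfrak k\oplus E$ is a Cartan decomposition of a real reductive Lie algebra, $K$ is the connected group generated by $\operatorname{ad}\mathfrak k$, and $\mathfrak a$ is maximal abelian in $E$. Then (H1) is the standard conjugacy theorem, and (H2) follows from Kostant's theorem $\operatorname{pr}(Kx)=\operatorname{conv}(Wx)$ [Kos73]. A restricted root system of type $BC$ is replaced by one of type $B$, which has the same Weyl group.

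They also hold for complex or real $n\times k$ matrices, $k\le n$, with $K=U(n)\times U(k)$ or $O(n)\times O(k)$. Here $\mathfrak a$ consists of the real diagonal matrices and $W$ of the signed permutations. The assumptions follow from the singular value decomposition and von Neumann's trace inequality.

Fix simple roots, and let $s(X)$ be the dominant point of $KX\cap\mathfrak a$. Since $\langle x,wy\rangle\le\langle x,y\rangle$ for dominant $x,y$ and $w\in W$, (H2) gives

$$\langle X,Y\rangle\le\langle s(X),s(Y)\rangle . \tag{6}$$

As $s$ preserves norms, it is $1$-Lipschitz. For a $K$-invariant set $M$, put $M_{\mathfrak a}=M\cap\mathfrak a$. By (H1) and (H2),

$$\operatorname{pr}(\operatorname{conv}M)=\operatorname{conv}M_{\mathfrak a}=\mathfrak a\cap\operatorname{conv}M. \tag{7}$$

The next lemma is the known Lidskii–Berezin–Gel'fand inclusion [BG56]. We include a proof by differentiation along a segment; compare [Lew99].

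**Lemma 2.3.** *For all $X,Y\in E$, we have $s(X-Y)\in s(X)-\operatorname{conv}(Ws(Y))$.*

*Proof.* The curve $z(t)=s(X-tY)$ is Lipschitz. Let $t_0$ be a point of differentiability, and choose $k\in K$ with $k(X-t_0Y)=z(t_0)$. For dominant $c$, the function $\langle c,z(t)\rangle-\langle c,k(X-tY)\rangle$ is nonnegative by (6), and it vanishes at $t_0$. Its derivative there is zero. Dominant vectors span $\mathfrak a$, so

$$-z'(t_0)=\operatorname{pr}(kY)\in\operatorname{conv}(Ws(Y)).$$

Integrate over $[0,1]$. □

**Theorem 2.1.** *Assume (H1) and (H2). Let $M,Q$ be compact $K$-invariant sets with $\operatorname{dir}M\subset\operatorname{dir}Q$, and let $p\in KP_0\cap\mathfrak a$. Then $\gamma(M,Q,P_0)=0$ if and only if $\gamma(M_{\mathfrak a},Q_{\mathfrak a},p)=0$.*

*Proof.* By invariance, we may assume that $P_0=p$ is dominant. By (7), projecting the hypothesis gives $\operatorname{dir}M_{\mathfrak a}\subset\operatorname{dir}Q_{\mathfrak a}$. So Lemma 2.2 applies to both problems.

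The convex set $C=\operatorname{ri}\operatorname{conv}Q$ is $K$-invariant, so it meets $\mathfrak a$. Relative interiors commute with intersection by a subspace that meets them [Roc70, Corollary 6.5.1]. Hence $C\cap\mathfrak a=\operatorname{ri}\operatorname{conv}Q_{\mathfrak a}$. Moreover, by (7),

$$\max_M\langle Z,\cdot\rangle=\max_{M_{\mathfrak a}}\langle z,\cdot\rangle\qquad\text{whenever }z\in KZ\cap\mathfrak a. \tag{8}$$

Suppose that the gap in $\mathfrak a$ vanishes. Let $Z\in p-C$ and $X\in F_Z(\operatorname{conv}M)$. Lemma 2.3 gives $s(Z)\in p-(C\cap\mathfrak a)$. By (6), (7) and (8),

$$s(X)\in F_{s(Z)}(\operatorname{conv}M_{\mathfrak a})\subset M_{\mathfrak a}.$$

Thus $X\in M$, and the gap in $E$ vanishes.

Conversely, suppose that the gap in $E$ vanishes. For $z\in p-(C\cap\mathfrak a)$, (8) gives

$$F_z(\operatorname{conv}M_{\mathfrak a})\subset F_z(\operatorname{conv}M)\cap\mathfrak a\subset M_{\mathfrak a}.\qquad\square$$

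For a single orbit, the condition becomes a system of linear inequalities.

**Proposition 2.1.** *Let $O=K\lambda$ with $\lambda\in\mathfrak a$, and let $Q$ be a compact $K$-invariant set with $\operatorname{dir}O\subset\operatorname{dir}Q$. Let $p\in\mathfrak a$, and let $u$ maximize $\langle p,\cdot\rangle$ on $W\lambda$. Then $\gamma(O,Q,p)=0$ if and only if*

$$\langle p-q,u-v\rangle\ge0\qquad(q\in Q_{\mathfrak a},\ v\in W\lambda). \tag{9}$$

*Proof.* By Theorem 2.1 and Lemma 2.2, the gap vanishes exactly when every $z$ in $\Omega=p-\operatorname{ri}\operatorname{conv}Q_{\mathfrak a}$ has a unique maximizer on the finite set $W\lambda$.

In that case the maximizer is locally constant, hence constant on $\Omega$. Averaging over $W$ gives a $W$-fixed point $q_0\in\operatorname{ri}\operatorname{conv}Q_{\mathfrak a}$. Since $\langle q_0,\cdot\rangle$ is constant on $W\lambda$, the maximizer at $p-q_0$ is $u$. Passing to the closure of $\Omega$ yields (9).

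Conversely, assume (9), and let $v\in W\lambda\setminus\{u\}$. The function $z\mapsto\langle z,u-v\rangle$ is nonnegative on $p-\operatorname{conv}Q_{\mathfrak a}$. It is not constant there, because $u-v\in\operatorname{dir}Q_{\mathfrak a}$. It is therefore positive on $\Omega$. □

We call the orbit $K\lambda$ *non-obtuse* if

$$\langle u-q,u-v\rangle\ge0\qquad(u,v,q\in W\lambda). \tag{10}$$

Simple roots and fundamental weights $\omega_j$ are numbered as in [Bou68].

**Theorem 2.2.** *Assume (H1) and (H2). Let $O=K\lambda$ with $\lambda$ dominant, and let $P_0\in O$. The following are equivalent.*

1. *$\gamma(O,O,P_0)=0$.*
2. *The orbit $O$ is non-obtuse.*
3. *The projection of $\lambda$ on the span of each irreducible component of the root system is zero or a positive multiple of one of the following weights.*

| Type | Weights |
|---|---|
| $A_r$ | $\omega_1,\dots,\omega_r$ |
| $B_r,\ C_r$ | $\omega_1,\ \omega_r$ |
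| $D_r$ | $\omega_1,\ \omega_{r-1},\ \omega_r$ |
| $E_6$ | $\omega_1,\ \omega_6$ |
| $E_7$ | $\omega_7$ |
| $E_8,\ F_4,\ G_2$ | none |

*Proof.* By symmetry, it suffices to check (10) for $u=\lambda$. So Proposition 2.1, with $p=u=\lambda$, gives the equivalence of 1 and 2.

We claim that (10) is equivalent to

$$\langle\alpha,\lambda-q\rangle\ge0\quad\text{for all }q\in W\lambda\text{ and all simple roots }\alpha\text{ with }\langle\alpha,\lambda\rangle>0. \tag{11}$$

To obtain (11), take $u=\lambda$ in (10), and let $v$ be the reflection of $\lambda$ in $\alpha^\perp$.

Conversely, assume (11) and fix $q\in W\lambda$. In the subgroup generated by the simple reflections that fix $\lambda$, choose $w$ so that $w(\lambda-q)=\lambda-wq$ pairs nonnegatively with the corresponding simple roots. By (11), it pairs nonnegatively with the other simple roots too, so it is dominant. Thus $\lambda$ maximizes $\langle w(\lambda-q),\cdot\rangle$ on $W\lambda$. Since $w\lambda=\lambda$, it also maximizes $\langle\lambda-q,\cdot\rangle$. This proves the claim.

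Let $\theta$ be the dominant root in $W\alpha$. Then $\max_q\langle\alpha,q\rangle=\langle\theta,\lambda\rangle$, so (11) reads $\langle\theta-\alpha,\lambda\rangle\le0$. Every simple root of the component of $\alpha$ has a positive integer coefficient in $\theta$. The inequality therefore holds exactly when $\alpha$ has coefficient $1$ and $\lambda$ is orthogonal to the other simple roots of that component.

Finally, $\theta$ is the highest root of the same length as $\alpha$. The expansions of these roots [Bou68, Planches] give the table. □

*Example 2.1.* Theorem 2.2 gives the following complete lists of orbits with zero gap.

- For real or complex $n\times k$ matrices with prescribed singular values, all these values must be equal, or at most one of them nonzero. The first case contains Theorems 2.1 and 2.2 of [GQS16].
- For real symmetric or Hermitian matrices with prescribed spectrum, there must be at most two distinct eigenvalues. These orbits are the Grassmannians.
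- For real $n\times n$ matrices under $SO(n)\times SO(n)$, with $n\ge3$, the orbits are, up to scaling, $SO(n)$, its complement in $O(n)$, and the rank one matrices of norm $1$.
- For complex symmetric matrices under unitary congruence, the orbits are, up to scaling, the symmetric unitary matrices and the rank one symmetric matrices of norm $1$.

*Remark 2.1.* Take $M=Q=O$. Requiring (5) for all $P_0\in O$, and all $X$ on segments with endpoints in $O$, is the definition of nonnegative cross-curvature of Léger, Todeschi and Vialard [LTV24, Definition 1.1] for the cost $\|X-Y\|^2$ on $O$. By induction, the requirement extends to all convex combinations. Hence Theorem 2.2 also classifies the orbits on which this cost has nonnegative cross-curvature.

## 3. Maximizing with an arbitrary point $P_0$

**Theorem 3.1.** *Assume (H1) and (H2). Let $O=K\lambda$ be non-obtuse, let $\rho=\|\lambda\|$, and let $h(Z)=\max_O\langle Z,\cdot\rangle$. For $P_0\in E$, let $\bar P_0$ be the point of $\operatorname{conv}O$ nearest to $P_0$. Then*

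$$\max_{X\in\operatorname{conv}O}\bigl[\rho^2+\langle P_0,X\rangle-h(P_0+X)\bigr]\ \le\ \gamma(O,O,P_0)\ \le\ \rho^2-\|\bar P_0\|^2. \tag{12}$$

*The first inequality is an equality if $P_0\in\operatorname{conv}O$. Both are equalities if $P_0$ and $-P_0$ lie in $\operatorname{conv}O$.*

*Proof.* For the first inequality, take $P=U$ in Lemma 2.1 and use

$$\langle P_0-U,X-U\rangle=\rho^2+\langle P_0,X\rangle-\langle P_0+X,U\rangle .$$

For the rest, we may assume that $P_0=p\in\mathfrak a$. By (7), the point $\bar p=\bar P_0$ lies in $\operatorname{conv}W\lambda$. Put $\nu=p-\bar p$, and let $T$ be the set of maximizers of $\langle\nu,\cdot\rangle$ on $W\lambda$. The optimality of $\bar p$ gives $\bar p\in\operatorname{conv}T$.

Fix $X\in\operatorname{conv}O$, put $x=\operatorname{pr}X$, and let $u\in T$. Then $u$ maximizes $\langle u+\nu,\cdot\rangle$ on $W\lambda$, and by (10),

$$\langle u+\nu-q,u-v\rangle\ge0\qquad(q,v\in W\lambda).$$

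Proposition 2.1 gives $\gamma(O,O,u+\nu)=0$. So there is $U\in O$ with $\langle u+\nu-P,X-U\rangle\le0$ for all $P\in O$. It follows that

$$\langle p-P,X-U\rangle\le\langle u-\bar p,U-X\rangle=\langle u-\bar p,\operatorname{pr}U-x\rangle\le\langle u-\bar p,u-x\rangle .$$

The last step uses (10), since $\bar p$ and $\operatorname{pr}U$ lie in $\operatorname{conv}W\lambda$. We have shown that

$$\min_{U\in O}\max_{P\in O}\ \langle p-P,X-U\rangle\le\min_{u\in T}\ \langle u-\bar p,u-x\rangle. \tag{13}$$

Write $\bar p$ as a convex combination of points $u\in T$. The corresponding average of $\langle u-\bar p,u-x\rangle$ is $\rho^2-\|\bar p\|^2$. With Lemma 2.1, this proves the second inequality.

If $p\in\operatorname{conv}O$, then $\bar p=p$ and $T=W\lambda$. The right side of (13) is then $\rho^2+\langle p,x\rangle-h(p+x)$, and $x\in\operatorname{conv}O$. So the first inequality is an equality. If also $-p\in\operatorname{conv}O$, take $X=-p$ in (12). □

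For the unitary group, and more generally for Stiefel manifolds, the two bounds agree for every $P_0$.

**Theorem 3.2.** *Let $k\le n$. In the space of real or complex $n\times k$ matrices, let $O=\{X:X^*X=I\}$ and $B=\{X:X^*X\preceq I\}$. For every $P_0$ in this space,*

$$\gamma(O,B,P_0)=\gamma(O,O,P_0)=\sum_{j=1}^k\bigl(1-\sigma_j(P_0)^2\bigr)_+ .$$

*Proof.* Since $B=\operatorname{conv}O$, the first equality follows from Lemma 2.1. The Weyl group orbit is $\{-1,1\}^k$, which satisfies (10). Also $\rho^2=k$ and $h=\|\cdot\|_*$.

We may assume that $P_0$ is diagonal with entries $\sigma_j\ge0$. Then $\bar P_0$ has entries $\min(\sigma_j,1)$, so the right side of (12) is the stated sum.

On the left side, take $X$ diagonal, with $x_j=-\sigma_j$ if $\sigma_j\le1$ and $x_j=1$ otherwise. This gives

$$\sum_j\bigl(1+\sigma_jx_j-|\sigma_j+x_j|\bigr)=\sum_j(1-\sigma_j^2)_+ .\qquad\square$$

On $U(n)$ there is a closed formula for the rounding, and it does not involve $P_1,\dots,P_m$ or the $c_i$. We state it after a singular value decomposition of $P_0$.

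**Proposition 3.1.** *Let $P_0=\operatorname{diag}(\sigma_j)$ with $\sigma_j\ge0$, and let $X\in B(n)$. Put $\epsilon_j=1$ if $\sigma_j+\operatorname{Re}X_{jj}\ge0$, and $\epsilon_j=-1$ otherwise. Let $J=\operatorname{diag}(\epsilon_j)$, and write $JX=H+\mathrm iG$ with $H,G$ Hermitian. Then*

$$U=J\bigl((I-G^2)^{1/2}+\mathrm iG\bigr)$$

*is unitary, and $\phi(U)\ge\phi(X)-\sum_j(1-\sigma_j^2)_+$ for every $\phi$ of the form (1) with $P_1,\dots,P_m\in B(n)$.*

*Proof.* Averaging $(JX)(JX)^*\preceq I$ and $(JX)^*(JX)\preceq I$ gives $H^2\preceq I-G^2$. Hence $U$ is well defined and unitary. The square root is operator monotone, so $H\preceq|H|\preceq(I-G^2)^{1/2}$. Therefore $A=J(U-X)$ is positive semidefinite, and

$$0\le A_{jj}\le1-\epsilon_j\operatorname{Re}X_{jj}\le1+\epsilon_j\sigma_j .$$

For $P\in B(n)$ we have $\langle P,JA\rangle\le\operatorname{tr}A$. Thus

$$\langle P_0-P,X-U\rangle\le\sum_j(1-\epsilon_j\sigma_j)A_{jj}.$$

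A term with $\sigma_j\le1$ is at most $1-\sigma_j^2$. If $\sigma_j>1$, then $\epsilon_j=1$ and the term is nonpositive. □

## 4. Maximizing over the special unitary group

Let $f(t)=2\sin(t/2)+1-\cos t$ on $[0,\pi]$. Then (4) reads $\Gamma_n=\min\{f(\pi),\,nf(\pi/n)\}$.

**Lemma 4.1.**

(a) *If $t_1,\dots,t_n\in[0,\pi]$ and $\sum_jt_j\ge\pi$, then $\sum_jf(t_j)\ge\Gamma_n$.*

(b) *If $n\ge3$, $a,b>0$ and $a+b=2\pi/n$, then*

$$\frac{f(a)\sin b+f(b)\sin a}{\sin a+\sin b}\le f(\pi/n).$$

*Proof.* (a) Since $f$ is increasing, it suffices to consider a minimizer under the constraint $\sum_jt_j=\pi$. Suppose that it has two distinct positive entries $\mu\pm\delta$, where $0<\delta<\mu\le\pi/2$. With $y=\cos(\delta/2)$,

$$f(\mu+\delta)+f(\mu-\delta)=4y\sin(\mu/2)+2-2(2y^2-1)\cos\mu .$$

This is a nonconstant concave polynomial in $y$. It has no local minimum, a contradiction. So the minimum is $kf(\pi/k)$ for some $1\le k\le n$.

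The function $f''(t)=\cos t-\frac12\sin(t/2)$ decreases from $1$, and $(tf'-f)'=tf''$. Hence $f(t)/t$ first increases, and changes monotonicity at most once. Its minimum on $[\pi/n,\pi]$ is at an endpoint, which gives $kf(\pi/k)\ge\Gamma_n$.

(b) Write $a=2(\beta+\delta)$ and $b=2(\beta-\delta)$, with $\beta=\pi/(2n)$ and $|\delta|<\beta$. The numerator is $4\cos\beta\,(\cos2\delta-\cos2\beta)(\cos\delta+\sin\beta)$. The denominator is $4\sin\beta\cos\beta\cos2\delta$. The quotient is

$$\Bigl(1-\frac{\cos2\beta}{\cos2\delta}\Bigr)\Bigl(1+\frac{\cos\delta}{\sin\beta}\Bigr).$$

Both factors are positive and largest at $\delta=0$, where their product is $f(\pi/n)$. □

**Theorem 4.1.** *Over all $\phi$ of the form (1) with $P_0,\dots,P_m\in U(n)$, the supremum of $\max_{B(n)}\phi-\max_{SU(n)}\phi$ is $\Gamma_n$.*

*Proof.* Put

$$\ell(Y)=\max_{P\in U(n)}\langle P-I,Y\rangle=\|Y\|_*-\operatorname{Re}\operatorname{tr}Y .$$

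The proof of Lemma 2.1 applies with $B(n)$ in place of $\operatorname{conv}M$. After multiplication by $P_0^*$, it shows that the supremum equals

$$\sup_{|d|=1}\ \max_{X\in B(n)}\ \min_{V\in U(n),\ \det V=d}\ \ell(V-X).$$

For the lower bound, take $d=-1$ and $X=I$. Let $\theta_j\in[-\pi,\pi]$ be the arguments of the eigenvalues of $V$. Then $\sum_j|\theta_j|\ge\pi$ and $\ell(V-I)=\sum_jf(|\theta_j|)$, so Lemma 4.1(a) applies.

For the upper bound, fix $d$ and $X$. By Theorem 3.2 with $P_0=I$ and Lemma 2.1, there is a unitary $U$ with $\ell(U-X)\le0$. Since $\ell$ is subadditive, it suffices to bound $\ell(V-U)$.

Multiplying one column of $U$ by a suitable phase gives $V$ with determinant $d$ and $\ell(V-U)\le2\|V-U\|_*\le4$. This settles $n\le2$, where $\Gamma_n=4$.

Let $n\ge3$. We may assume that $\det U\ne d$. There are $a,b>0$ with $a+b=2\pi/n$ such that $e^{\mathrm ia}U$ and $e^{-\mathrm ib}U$ have determinant $d$. For $|t|\le\pi$,

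$$\begin{aligned}\ell(e^{\mathrm it}U-U)&=2n|\sin(t/2)|+(1-\cos t)\operatorname{Re}\operatorname{tr}U+\sin t\,\operatorname{Im}\operatorname{tr}U\\&\le nf(|t|)+\sin t\,\operatorname{Im}\operatorname{tr}U .\end{aligned}$$

Average the cases $t=a$ and $t=-b$, with weights proportional to $\sin b$ and $\sin a$. The last term cancels. By Lemma 4.1(b), one of the two choices gives at most $nf(\pi/n)$. □

The relaxation thus has an error bounded independently of $n$. The next result shows that, unless P = NP, no exact relaxation can be solved to accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

**Proposition 4.1.** *There is a constant $c>0$ with the following property. Given $n$, matrices $P_0,\dots,P_m\in U(n)$ with entries in $\mathbb Q(\mathrm i)$, and rational $c_i$, it is NP-hard to distinguish $\max_{SU(n)}\phi\ge0$ from $\max_{SU(n)}\phi<-cn^{-6}$.*

*Proof.* We reduce from 3-colorability of connected graphs, which is NP-complete [GJ79]. Index the coordinates of $\mathbb C^n$ by the vertices and the edges of the graph. For an edge $e=jk$, let $a_e$ be the unit vector with entries $1/\sqrt3$ at $j$, $k$ and $e$.

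Take $P_0=\operatorname{diag}(-1,1,\dots,1)$, so that $V=P_0^*X$ ranges over the unitary matrices of determinant $-1$. Let $P_0^*P_i$ range over $\pm\mathrm iI$, the coordinate reflections, and the reflections $I-2a_ea_e^*$. With suitable constants $c_i$, the function $\phi$ is the minimum of

$$\operatorname{Re}\operatorname{tr}V-|\operatorname{Im}\operatorname{tr}V|-(n-2),\qquad 2\operatorname{Re}V_{ll}-2+\tfrac4n,\qquad 2\operatorname{Re}a_e^*Va_e-2, \tag{14}$$

over all coordinates $l$ and edges $e$. At a reflection $V=I-\frac2nzz^*$ with $\|z\|^2=n$, these expressions are

$$0,\qquad \tfrac4n\bigl(1-|z_l|^2\bigr),\qquad-\tfrac4{3n}|z_j+z_k+z_e|^2. \tag{15}$$

Suppose that the graph is 3-colorable. Color the vertices by cube roots of unity, and give each edge the root missing at its endpoints. This defines $z$ with $\phi=0$.

Conversely, suppose that all the expressions (14) are at least $-\varepsilon$, where $\varepsilon=cn^{-6}$. All implied constants below are absolute. The arguments $\theta_l\in[-\pi,\pi]$ of the eigenvalues of $V$ sum to an odd multiple of $\pi$. The expressions (14) are invariant under $V\mapsto V^*$, so we may assume that $\sum_l\theta_l\ge\pi$. Define

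$$\eta(\theta)=\tfrac\pi2(1-\cos\theta)-\theta+\sin\theta,\qquad\text{so that}\qquad \eta'(\theta)=2\sin\tfrac\theta2\bigl(\tfrac\pi2\cos\tfrac\theta2-\sin\tfrac\theta2\bigr).$$

We have $\eta(0)=\eta(\pi)=0$, and the sign of $\eta'$ shows that $\eta>0$ elsewhere on $[-\pi,\pi]$. Since $\eta''(0)>0$ and $\eta'(\pi)<0$, it follows that $\operatorname{dist}(\theta,\{0,\pi\})^2=O(\eta(\theta))$ on this interval. With $\tau=|\sum_l\sin\theta_l|$, the first expression in (14) gives

$$\sum_l\eta(\theta_l)\le\tfrac\pi2(2+\varepsilon-\tau)-\pi+\tau\le\tfrac\pi2\varepsilon .$$

Rounding each $\theta_l$ to $0$ or $\pi$ therefore gives a Hermitian unitary $V'$ with $\|V-V'\|=O(\sqrt\varepsilon)$. The absolute rounding errors sum to $O(\sqrt{n\varepsilon})$. For small $c$, at least one angle is rounded to $\pi$, because $\sum_l\theta_l\ge\pi$. At most one is, because $\operatorname{Re}\operatorname{tr}V\ge n-2-\varepsilon$.

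Thus $V'=I-\frac2nzz^*$ with $\|z\|^2=n$, and the expressions (15) are at least $-O(\sqrt\varepsilon)$. This gives $|z_l|^2\le1+O(n\sqrt\varepsilon)$, hence $|z_l|^2=1+O(n^2\sqrt\varepsilon)$. It also gives $|z_j+z_k+z_e|^2=O(n\sqrt\varepsilon)$. Consequently, along every edge $jk$, the three numbers $|z_j|$, $|z_k|$ and $|z_j+z_k|$ equal $1+O(c^{1/4}/n)$. So $\arg(z_k/z_j)$ is within $O(c^{1/4}/n)$ of $\pm2\pi/3$.

Fix a vertex $r$. Summing along paths of length less than $n$, we see that $\arg(z_j/z_r)$ is within $O(c^{1/4})$ of a multiple of $2\pi/3$ for every vertex $j$. For small $c$, the nearest multiples define a proper 3-coloring. □

*Remark 4.1.* The lower bound in Theorem 4.1 and the reduction in Proposition 4.1 use unitary data of unrestricted determinant. We do not claim them for data confined to $SU(n)$, although the upper bound $\Gamma_n$ applies there too.
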